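# Tight Probe Bounds for Dimension Detection without the Neighborhood Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng, Wang and Wu showed that principal component analysis (PCA) detects the dimension of a manifold in $\mathbb R^d$ from an $(\epsilon,\delta)$-sampling in time independent of the number $n$ of samples, once the adaptive neighborhood graph is supplied. We determine how many samples must be read when it is not. For bounded manifold dimension, bounded $\epsilon/\delta>2$, and fixed sufficiently small $\epsilon$, the answer is $\Theta(n/\log n)$. The lower bound holds for randomized algorithms that only have to distinguish two prescribed dimensions. In the noiseless case, the hard manifolds are disconnected. If any fixed positive fraction of outliers is allowed, they can be taken to be connected. The matching algorithm tolerates a small constant fraction of outliers. Its bound is on the number of samples read, not on the running time, and is independent of $d$.

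## 1 Introduction

**Background.** Let $\mathcal M\subset\mathbb R^d$ be a compact smooth manifold without boundary whose components all have dimension $k$, where $1\le k<d$. Dimension detection asks for $k$, given a set $P$ of $n$ samples.

The *medial axis* consists of the centers of the inclusion-maximal open balls disjoint from $\mathcal M$. Its distance from a point $x\in\mathcal M$ is the *local feature size* $f(x)$, a 1-Lipschitz function. We call $P\subset\mathcal M$ an *$(\epsilon,\delta)$-sampling* if

(i) each $x\in\mathcal M$ has a sample within distance $\epsilon f(x)$, and

(ii) distinct samples $p,p'$ satisfy $\|p-p'\|\ge\delta f(p)$.

An *$(\epsilon,\delta,\sigma)$-noisy-sampling* [3] may contain up to $\sigma n$ arbitrary *outliers*. Each other sample $p$ lies within $\epsilon^2f(\bar p)$ of its nearest point $\bar p\in\mathcal M$. The points $\bar p$ must satisfy (i), and the non-outliers must satisfy (ii) with $f(\bar p)$ in place of $f(p)$.

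When $\epsilon$ is small and $\epsilon/\delta$ is bounded, the dimension can be read off from one typical sample and its $2^{O(k)}$ nearest neighbors. Finding these neighbors takes a scan of $P$. We ask whether the scan can be avoided.

The input is an array holding $P$ in arbitrary order, and a *probe* returns all coordinates of one sample. The algorithm knows $n$, $d$ and the sampling parameters. It may be adaptive and randomized, and it must be correct with probability at least $2/3$ on every valid input. We keep $\epsilon$ and $\delta$ fixed, so a large $n$ corresponds to a complicated manifold.

**Previous work.** Dey et al. [6] detect the dimension from the Voronoi diagram of $P$. Giesen and Wagner [7] introduced the adaptive neighborhood graph and fit affine subspaces to its neighborhoods. Cheng, Wang and Wu [3] use PCA instead. With the graph given, they need $O(d2^{O(k)})$ time in the noiseless case, where $\mathcal M$ may be disconnected. For connected $\mathcal M$ and an outlier fraction of $2^{-\Theta(k)}/\log n$, they need $O(d2^{O(k)}\log n)$ expected time. Later methods use slivers [2] or local homology [5] under other sampling conditions.

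For independent samples, Kim, Rinaldo and Wasserman [9] bound the minimax error probability. Grillet and Souto [8] show, for $k\le10$ and reach at least one, that counting close pairs among $O(1+\sqrt{\operatorname{vol}\mathcal M})$ uniform points suffices. A net of fixed small spacing on such a manifold has $\Theta(\operatorname{vol}\mathcal M)$ points, so one might hope for $O(\sqrt n)$ probes. Krauthgamer and Sasson [10] study the related question of testing whether a data set is close to a low-dimensional space. We know of no published $o(n)$ upper bound or near-linear lower bound on the probes needed for $(\epsilon,\delta)$-samplings.

The rate $n/\log n$ is familiar from support size estimation, where it is due to Valiant and Valiant [13], following Raskhodnikova et al. [11]. We borrow moment matching from that literature and Chebyshev estimators from Wu and Yang [14]. Our extrapolation weights adapt Špalek's dual polynomial for OR [12].

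**Our results.** Fix $1\le k<k'<d$ and $0<2\delta<\epsilon<1$. Distinguishing dimension $k$ from $k'$ requires $\Omega(n/\log n)$ probes for noiseless samplings of possibly disconnected manifolds (Theorem 4.1). Since $k'$ is any constant, even approximating the dimension is this hard. The new difficulty is that every decoy added to match moments must itself be a valid sampling, and so it carries fresh evidence of the true dimension. We hide this evidence by a recursion whose error contracts.

For connected manifolds with an outlier fraction $(\log n)^{-2}\le\sigma\le1/2$, we prove a lower bound of $\Omega(\sigma^{k'+2}n/\log n)$ (Theorem 5.1). At the outlier fraction of [3], this is $n/\mathrm{polylog}\,n$. Thus neither running time of [3] can be approached without the graph.

Conversely, suppose that $k\le K$ and $\epsilon/\delta\le c_0$ for known constants $K$ and $c_0$, and that $\epsilon$ and $\sigma$ are small in terms of these constants. Then $2^{O(K)}n/\log n$ probes suffice for large $n$ (Theorem 6.1).

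**Outline.** Sections 2 and 3 give the probabilistic and geometric tools. The lower bounds are proved in Section 4 for the noiseless case and in Section 5 for the noisy case. Section 6 presents the algorithm, and Section 7 concludes.

## 2 Thinning and extrapolation

The *$q$-thinning* of a multiset retains each element independently with probability $q$. It suffices to prove lower bounds against tests that see a thinning of $P$.

**Lemma 2.1** *Assume that $qn\to\infty$. If $o(qn)$ probes distinguish two families of $n$-point sets, then a randomized test that sees only the $q$-thinning distinguishes them with worst-case error $o(1)$.*

*Proof.* A majority vote over a slowly growing number of runs has error $o(1)$ and makes at most $qn/2$ probes. If the array is randomly ordered, the answers to distinct probes form a uniformly random sequence of distinct samples. The thinning has at least $qn/2$ points with probability $1-o(1)$. In that case, listing it in random order supplies such a sequence. □

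We work with finite signed measures on the finite multisets $Z$ of $\mathbb R^d$. Let $e$ be the unit mass on the empty multiset, and let $\|\mu\|$ be the total variation norm. The product $\mu*\nu$ is the image of $\mu\otimes\nu$ under multiset union. Thinning defines a linear map $T$ with $\|T\mu\|\le\|\mu\|$ and $T(\mu*\nu)=T\mu*T\nu$. The *$i$th moment* of $\mu$ is $\int|Z|^i\,d\mu$.

For an integer $m\ge1$ to be chosen later, put
$$L=\lceil2\log_2n\rceil,\qquad q=\frac1{24mL},\qquad \|\mu\|_*=\int\Big(1+\frac{|Z|}m\Big)^2d|\mu|.$$
Both norms are submultiplicative. The next lemma will let us imitate one point by a signed combination of large clusters with small coefficients.

**Lemma 2.2** *There are an absolute integer constant $C_1\ge1$ and reals $\omega_N$, $m\le N\le mL^2$, such that*

(i) $\sum_N\omega_NN=1$, *and* $\sum_N\omega_N\binom Nj=0$ *for* $2\le j\le L$;

(ii) $\sum_N|\omega_N|N^2\le C_1m$, *and hence* $\sum_N|\omega_N|N\le C_1$;

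(iii) $\sum_N|\omega_N|\sum_{j>L}\binom Nj(4q)^j\le C_12^{-L}$.

*Proof.* Let $S=\{1,4,9,\dots,L^2\}\cup\{2,3\}$. For $s\in S$, set
$$b_s=\prod_{t\in S\setminus\{s\}}\frac{mt-1}{mt-ms},\qquad \omega_{ms}=\frac{b_s}{ms}.$$
All other weights are zero. Lagrange interpolation gives $\sum_sb_sg(ms)=g(1)$ for every polynomial $g$ of degree at most $L+1$. Taking $g(x)=\binom xj/x$ proves (i).

We have $|b_s|\le\prod_{t\ne s}t/|t-s|$. For $s=2,3$, this is bounded by a convergent infinite product. For $s=i^2$, it equals
$$\frac{2(L!)^2}{(L-i)!\,(L+i)!}\cdot\frac6{|i^2-2|\,|i^2-3|}=O(i^{-4}).$$
So $\sum_s|b_s|s=O(1)$, which proves (ii). Finally, $\binom Nj(4q)^j\le(12qN/j)^j\le2^{-j}$ for $j>L$, which gives (iii). □

## 3 Stability of a sampling

In Sections 3–5, fix $1\le k<k'<d$ and $0<2\delta<\epsilon'<\epsilon<1$. Implied constants may depend on $k,k',\delta,\epsilon',\epsilon$.

For $a\in\mathcal M$ and a unit vector $v$, define
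$$\kappa(a,v)=\sup_{b\in\mathcal M\setminus\{a\}}\frac{2\langle b-a,v\rangle}{\|b-a\|^2}.$$
The open ball with center $a+rv$ and radius $r$ avoids $\mathcal M$ exactly when $\kappa(a,v)\le1/r$. Hence the medial axis consists of the points $a+v/\kappa(a,v)$ with $0<\kappa(a,v)<\infty$. Appending zero coordinates therefore replaces the medial axis by its product with the new coordinate space, and leaves $f$ unchanged. So we may assume that $d=k'+1$ in the lower bounds.

Whether a point is on the medial axis depends only on the distance function to $\mathcal M$ near that point. This gives the following *locality* property: if two manifolds agree within distance $3r$ of a common point $x$, and one of them has $f(x)\le r$, then both have the same $f(x)$.

The medial axis is known to be stable under $C^2$-small deformations [1, 4]. We prove the form that we need.

**Lemma 3.1** *For every $F>0$, there is $\eta>0$ with the following property. Let $P$ be an $(\epsilon',\epsilon'/2)$-sampling of a manifold $\mathcal M$ with $f\le F$. Let $\Phi:\mathbb R^d\to\mathbb R^d$ be smooth, with $\|D\Phi-I\|\le\eta$ and $\|D^2\Phi\|\le\eta$ everywhere. Then $\Phi(P)$ is an $(\epsilon,\delta)$-sampling of $\Phi(\mathcal M)$, whose local feature size $f'$ is at most $2F$.*

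*Proof.* For small $\eta$, the map $\Phi$ is a diffeomorphism that changes distances by a factor $1+O(\eta)$. Its inverse satisfies the same derivative bounds with $O(\eta)$. It suffices to show that $f'(\Phi(x))=(1+O(\eta))f(x)$, where the constant may depend on $F$.

Choose a medial axis point $y=a+v/\kappa$ with $\|y-x\|\le(1+\eta)f(x)$. Then $1/\kappa\le\|y-x\|\le2F$ and $\|a-x\|\le2\|y-x\|$. Let $v'$ be the unit vector along $(D\Phi(a)^t)^{-1}v$. By Taylor's formula, for all $b\ne a$,
$$\frac{2\langle\Phi(b)-\Phi(a),v'\rangle}{\|\Phi(b)-\Phi(a)\|^2}=(1+O(\eta))\left(\frac{2\langle b-a,v\rangle}{\|b-a\|^2}+O(\eta)\right).$$
The supremum of the left side over $\mathcal M$ is thus $\kappa'=(1+O(\eta))\kappa$. The point $y'=\Phi(a)+v'/\kappa'$ is on the new medial axis, and $y'-\Phi(x)=y-x+O(\eta\|y-x\|)$. This proves $f'(\Phi(x))\le(1+O(\eta))f(x)$. The same argument for $\Phi^{-1}$ proves the reverse inequality. □

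In particular, the samples can be moved individually by amounts that are small enough in terms of $F$ and their minimum separation. To do so, let $\Phi$ be the identity plus one bump function for each sample.

## 4 Noiseless case

Call a finite set *$j$-legal* if it is empty or is an $(\epsilon,\delta)$-sampling of a $j$-dimensional manifold that has $f\le2$ and lies within distance 2 of the origin. We construct a random $k$-legal set and a random $k'$-legal set, both of constant expected size, whose thinnings are almost identically distributed.

We start with randomly rotated spheres of the two dimensions. A single retained point looks the same on both, so the discrepancy involves two or more points. Suppose that we can approximately imitate one point by a signed combination of objects available in both dimensions. Then we can use these objects to cancel the discrepancy approximately. Lemma 2.2 turns the result into a better imitation of one point, and we repeat.

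### 4.1 Patterns

Take unit spheres of dimensions $k$ and $k'$ centered at the origin. Let $A$ and $B$ be maximal subsets of them with pairwise distances greater than $\epsilon'$. Since $f=1$ on a unit sphere, both are $(\epsilon',\epsilon'/2)$-samplings. Define the constants
$$C_2=2^{|A|}+2^{|B|},\qquad m=300C_1^2C_2,\qquad\lambda=\frac{12C_1}m.$$
They satisfy
$$C_2\lambda^2\le\frac1{2m},\qquad C_2\lambda=\frac1{25C_1},\qquad 2q\le\lambda\le1.\tag{1}$$

A *pattern* is a random sequence $(v_1,\dots,v_j)$ of unit vectors of one of two kinds.

- For a non-empty subset $I$ of $A$ or of $B$, the pattern $\Pi_I$ lists the points of $I$ after a uniformly random rotation.
- Fix a set of $mL^2$ unit vectors. The pattern $\Gamma_N$ is a uniformly random sequence of $N$ distinct vectors from this set, after a uniformly random rotation.

Choose $0<\rho\le1/2$, depending on $n$, so that the vectors in any pattern are at least $20\rho$ apart. A pattern acts on sets by
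$$(Z_1,\dots,Z_j)\mapsto\bigcup_i(v_i+\rho Z_i).$$
By locality, this preserves both $k$-legality and $k'$-legality.

Taking images of product measures, a pattern also acts multilinearly on signed measures. This action commutes with $T$ and is submultiplicative in both norms. We write $\Pi(\mu)$ when every argument of $\Pi$ is $\mu$. An argument equal to $e$ can be deleted, so
$$\Pi_A(e+y)=e+\sum_{\emptyset\ne I\subseteq A}\Pi_I(y),\qquad \Gamma_N(e+y)=e+\sum_{j\ge1}\binom Nj\Gamma_j(y).\tag{2}$$

Let $X$ be the law of the single point $\sum_{i\ge0}\rho^i\xi_i$, where the $\xi_i$ are independent uniform unit vectors. Put $u=TX-e=q(X-e)$. Then $\|u\|=2q$. Every pattern of length one equals $\Gamma_1$, and $\Gamma_1(X)=X$. Hence $\Gamma_1(u)=u$.

A set drawn from $\Pi_A(X)$ is a rotated copy of $A$ with each point moved by at most $2\rho$. We take $\rho$ small enough that Lemma 3.1 makes this set $k$-legal, and likewise for $B$. Define
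$$G^A=\Big(1-\frac1{|A|}\Big)e+\frac1{|A|}\Pi_A(X),\qquad \alpha(y)=\frac1{|A|}\sum_{I\subseteq A,\ |I|\ge2}\Pi_I(y).$$
Define $G^B$ and $\beta$ from $B$ in the same way. Both $G^A$ and $G^B$ have first moment 1. By (2),
$$TG^A=e+u+\alpha(u),\qquad TG^B=e+u+\beta(u).\tag{3}$$

### 4.2 Twins

A *twin* is a pair $\mu=(\mu^A,\mu^B)$ of non-negative measures with equal masses and equal first moments. We require $\mu^A$ to be concentrated on $k$-legal sets of size divisible by $|A|$, and $\mu^B$ on $k'$-legal sets of size divisible by $|B|$. The pair $(e,e)$ is a twin, also denoted by $e$. Twins are closed under sums, non-negative multiples and patterns. Put
$$\|\mu\|_*=\max\{\|\mu^A\|_*,\|\mu^B\|_*\},\qquad\Delta(\mu)=\|T\mu^A-T\mu^B\|.$$

A *signed twin* is a formal difference $w=w^+-w^-$ of two twins of equal mass. Put $\|w\|_*=\|w^+\|_*+\|w^-\|_*$. Its value, and its error with respect to a signed measure $y$, are
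$$\operatorname{val}(w)=T(w^+)^A-T(w^-)^A,$$
$$\operatorname{err}(w,y)=\|\operatorname{val}(w)-y\|+\Delta(w^+)+\Delta(w^-).$$

In the next three lemmas, $w$ is a signed twin with $\|w\|_*\le\lambda$, and $E=\operatorname{err}(w,u)$. Expand $\alpha(w^+-w^-)$ multilinearly and collect the terms by sign, without cancellation, to obtain $a=a^+-a^-$. Obtain $b=b^+-b^-$ from $\beta$ in the same way.

**Lemma 4.1** *The twins $a^+$ and $a^-$ have equal masses and equal first moments, as do $b^+$ and $b^-$. Moreover,*
$$\|a\|_*+\|b\|_*\le\frac1{2m},\qquad \operatorname{err}(a,\alpha(u))+\operatorname{err}(b,\beta(u))\le\frac E{25C_1}.$$

*Proof.* Each pattern in $\alpha$ and $\beta$ has $j\ge2$ arguments. Applied to a measure of mass zero, it gives a measure whose mass and first moment are both zero. This proves the first claim.

The terms arising from one pattern have total $*$-norm at most $\lambda^j\le\lambda^2$. Changing one argument at a time gives
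$$\operatorname{err}(\Pi_I(w),\Pi_I(u))\le j\lambda^{j-1}E\le j\lambda E,$$
where we use $\|u\|\le\lambda$. The factor $j$ is absorbed by the coefficient $1/|A|$ or $1/|B|$. There are at most $C_2$ patterns, so (1) gives both bounds. □

Let $\gamma\le1/(2m)$ be the mass of $a^++b^+$. Define $Y=(Y^A,Y^B)$ by
$$Y^A=G^A+(a^-+b^+)^A-\gamma e,\qquad Y^B=G^B+(a^++b^-)^B-\gamma e.\tag{4}$$

**Lemma 4.2** *The pair $Y$ is a twin of probability measures with the following properties.*

(i) *Their first moment is in $[1,2]$, and their second moments are at most $m$.*

(ii) $Y^A\ge e/4+\Pi_A(X)/|A|$ *and* $Y^B\ge e/4+\Pi_B(X)/|B|$.

(iii) $\Delta(Y)\le E/(25C_1)$.

*Proof.* Property (ii) holds because $|A|,|B|\ge2$ and $\gamma\le1/4$. By Lemma 4.1, both masses are 1 and the first moments agree. The terms added to $G^A$ or $G^B$ contribute at most $m^i/(2m)$ to the $i$th moment for $i=1,2$. The second moments of $G^A$ and $G^B$ are $|A|$ and $|B|$, which are at most $m/2$. This proves (i).

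By (3),
$$TY^A-TY^B=\big(\alpha(u)-\operatorname{val}(a)\big)-\big(\beta(u)-\operatorname{val}(b)\big)+T(a^++b^-)^A-T(a^++b^-)^B.$$
So Lemma 4.1 gives (iii). □

Now define a new signed twin, again collecting terms by sign:
$$w'=\sum_N\omega_N\big(\Gamma_N(Y)-e\big)-\big(\Gamma_1(a^++b^+)-\gamma e\big).$$

**Lemma 4.3** *We have $\|w'\|_*\le\lambda$ and $\operatorname{err}(w',u)\le C_12^{-L}+E/2$.*

*Proof.* For $N\ge m$, Lemma 4.2(i) gives
$$\|\Gamma_N(Y)\|_*\le1+\frac{4N}m+\frac{Nm+4N^2}{m^2}\le\frac{10N^2}{m^2}.$$
By Lemmas 2.2(ii) and 4.1, $\|w'\|_*\le11C_1/m+1/m\le\lambda$.

Let $y=TY^A-e$. The thinning of $Y^A$ is non-empty with probability at most $2q$, so $\|y\|\le4q$. By (2) and Lemma 2.2,
$$\sum_N\omega_N\big(\Gamma_N(e+y)-e\big)=\Gamma_1(y)+r,\qquad\|r\|\le C_12^{-L}.$$
Equations (3) and (4) give
$$y=u+T(a^++b^+)^A-\gamma e+\alpha(u)-\operatorname{val}(a).$$
Since $\Gamma_1$ fixes $u$ and $e$, we obtain
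$$\operatorname{val}(w')=u+\Gamma_1\big(\alpha(u)-\operatorname{val}(a)\big)+r.$$
Also, $\Delta(\Gamma_N(Y))\le N\Delta(Y)$, so
$$\Delta(w'^+)+\Delta(w'^-)\le C_1\Delta(Y)+\Delta(a^+)+\Delta(b^+).$$
By Lemmas 4.1 and 4.2(iii), the total error is at most $C_12^{-L}+(C_1+1)E/(25C_1)$. □

**Lemma 4.4** *There is a twin $Y$ of probability measures that satisfies Lemma 4.2(i) and (ii) and has $\Delta(Y)\le n^{-2}$.*

*Proof.* Start with $w=0$, whose error is $2q\le1$. After $L$ applications of Lemma 4.3, the error is at most $3C_12^{-L}$. Now apply Lemma 4.2. □

### 4.3 Lower bound

We will place many independent copies of $Y^A$ or $Y^B$ side by side. Because the algorithm knows $n$, we must fix the total size exactly.

Let $n'=n-O(1)$ be a multiple of $|A||B|$. Let $\bar\mu$ be the first moment of $Y$, and let $R=\lfloor n'/\bar\mu\rfloor$. Draw $R$ independent sets from $Y^A$ and translate the $i$th by $(20i,0,\dots,0)$. Let $S$ be the size of their union, and let $\mathcal O$ be its thinning.

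**Lemma 4.5** *There is a constant $c'>0$ such that, for large $n$, every event $\mathcal E$ determined by $\mathcal O$ and independent random choices satisfies*
$$\Pr(\mathcal E\mid S=n')\ge c'\,(\Pr(\mathcal E)-0.1).$$
*The same holds for $Y^B$.*

*Proof.* By Lemma 4.2(ii), for large $n$, each of the following outcomes for one copy has probability at least $1/(2|A|)$: the set is empty; or it has $|A|$ points and none is retained. We may therefore generate a copy and its thinning by first declaring it *silent* with probability $1/|A|$. For a silent copy, a fair coin chooses between these two outcomes.

Let $\mathcal F$ record which copies are silent, together with all the other copies and their thinnings. Then $\mathcal F$ determines $\mathcal O$. Given $\mathcal F$,
$$S=S'+|A|\cdot\mathrm{Bin}(R_0,1/2),$$
where $R_0$ counts the silent copies and $S'$ is a multiple of $|A|$.

Except with probability $2^{-\Omega(R)}$, we have $R_0\ge R/(2|A|)$. Hence $\Pr(S=n')=O(R^{-1/2})$.

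The variable $\mathrm E[S\mid\mathcal F]$ has mean $n'+O(1)$ and variance at most $mR$. So with probability at least $0.9$, we have both $R_0\ge R/(2|A|)$ and $|\mathrm E[S\mid\mathcal F]-n'|=O(\sqrt R)$. For such $\mathcal F$, the de Moivre–Laplace estimate gives $\Pr(S=n'\mid\mathcal F)=\Omega(R^{-1/2})$. Integrating this over $\mathcal E$ and dividing by $\Pr(S=n')$ proves the lemma. □

**Theorem 4.1** *Fix $1\le k<k'<d$ and $0<2\delta<\epsilon<1$. Let $P$ be promised to be an $n$-point $(\epsilon,\delta)$-sampling of a possibly disconnected manifold in $\mathbb R^d$ of dimension $k$ or $k'$. Every randomized algorithm that finds the dimension with probability at least $2/3$ makes $\Omega(n/\log n)$ probes in the worst case.*

*Proof.* The set $A$ remains legal if we add a point of its sphere at distance $\epsilon'/2$ from one of its points. So there are $k$-legal sets of sizes $|A|$ and $|A|+1$, and similarly for $k'$. We can therefore choose $n'$ so that $n-n'=O(1)$ is a sum of sizes of legal sets in either dimension.

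Condition the construction above on $S=n'$, and add these remaining sets far from it and from each other. By locality, the result is an $n$-point $(\epsilon,\delta)$-sampling.

Suppose that $o(qn)$ probes suffice along a sequence of values of $n$, and take the test of Lemma 2.1. With probability $1-o(1)$, none of the $n-n'$ added points is retained. So the test applied to $\mathcal O$ errs with probability $o(1)$ given $S=n'$. By Lemma 4.5, its unconditional error is at most $0.1+o(1)$ in each dimension.

However, the two unconditional laws of $\mathcal O$ differ in norm by at most $R\Delta(Y)\le1/n$. The two errors must then sum to at least $1-o(1)$, a contradiction. As $m$ is constant, $qn=\Theta(n/\log n)$. □

## 5 Noisy case

With outliers allowed, the decoys need not lie on the manifold, and we can make the manifold connected. Our construction leaves the non-outliers exactly on it. The parameter $m$ will be chosen anew.

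### 5.1 Masking by outliers

The *intensity* of a random multiset is the measure that gives the expected number of its points in each region. We show that if two intensities are close, a few added points hide all the remaining differences.

**Lemma 5.1** *Let $Y^A,Y^B$ be laws of multisets of size at most $N_0\le2^L$, whose intensities differ by at most $\tau$ in total variation norm. Assume that $m/N_0$ exceeds a suitable absolute constant. Then there are probability measures $D^A,D^B$ such that*

(i) $\|T(Y^A*D^A)-T(Y^B*D^B)\|=O(N_02^{-L})$;

(ii) *$Y^A*D^A$ and $Y^B*D^B$ have equal first moments;*

(iii) *for $i=1,2$, the $i$th moments of $D^A$ and $D^B$ are $O\big(m^{i-1}(\tau+N_0^2/m)\big)$.*

*Proof.* All products and powers are taken with respect to $*$. We may assume that $\tau\le2N_0$. Let $[z]$ be the unit mass on $\{z\}$, and define
$$w_z=\sum_N\omega_N([z]^N-e),\qquad\widehat Y=\int\prod_{z\in Z}(e+w_z)\,dY(Z)$$
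for $Y\in\{Y^A,Y^B\}$. By Lemma 2.2, the measure $e+w_z$ has mass 1 and first moment 1. The same lemma gives $\|w_z\|_*\le5C_1/m$ and $\|T(e+w_z)-T[z]\|\le C_12^{-L}$. Thus $\widehat Y$ has the same mass and first moment as $Y$, and
$$\|T\widehat Y-TY\|\le(1+C_12^{-L})^{N_0}-1=O(N_02^{-L}).\tag{5}$$

Expand the product defining $\widehat Y$. Its linear term is the integral of $w_z$ against the intensity, and the higher terms have $*$-norm $O(N_0^2/m^2)$. In particular, $\|\widehat Y^B-e\|_*\le1/2$, so $\widehat Y^B$ has an inverse of $*$-norm at most 2. The measure
$$\nu=(\widehat Y^A-\widehat Y^B)*(\widehat Y^B)^{-1}$$
has mass zero, and $\|\nu\|_*=O(\tau/m+N_0^2/m^2)$, which is at most $1/2$.

Let $\nu^+$ and $\nu^-$ be the positive and negative parts of $\nu$, and let $\gamma$ be their common mass. Set
$$D^A=(1-\gamma)\sum_{j\ge0}(\nu^-)^j,\qquad D^B=(e+\nu)*D^A=(1-\gamma)e+\nu^+*D^A.$$
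Both are probability measures, and $\widehat Y^A*D^A=\widehat Y^B*D^B$. This identity gives (ii), and together with (5) it gives (i). Both measures are within $O(\|\nu\|_*)$ of $e$ in the $*$-norm, which gives (iii). □

### 5.2 A folded sphere

**Lemma 5.2** *Let $j\in\{k,k'\}$. There is a discrete set $\Lambda\subset\mathbb R^d$, periodic under a cubic lattice and with one point per unit volume on average, such that the following holds for all large $W$. The cube $(0,W)^d$ contains a connected $j$-dimensional manifold with $f=\Theta(1)$. This manifold has an $(\epsilon',\epsilon'/2)$-sampling $Q$ that agrees with $\Lambda$ in the cube, except within distance $O(1)$ of its boundary.*

*Proof.* Let $\Sigma\subset\mathbb R^{d-1}$ be a unit $(j-1)$-sphere, which is a pair of points if $j=1$. Consider the cylinders $(g+\Sigma)\times\mathbb R$ for $g\in10\mathbb Z^{d-1}$. Take a maximal subset of $\Sigma\times(\mathbb R/10\mathbb Z)$ with pairwise distances greater than $\epsilon'$, and repeat it on all the cylinders to obtain $\Lambda$.

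Keep the cylinders with $g$ in a box, and truncate them to a common interval. Order them along a Hamiltonian path of the grid. Join consecutive cylinders by smooth bends at alternating ends, and close the two free ends by smooth caps. A bend is swept out by a unit $(j-1)$-sphere in the normal spaces of a U-shaped arc over the corresponding grid edge. The span of the sphere is turned along the way to match both ends.

The result is a $j$-sphere. We use translates of finitely many bends and caps. By locality, $f=1$ on the cylinders at distance more than 3 from their ends, and $f=\Theta(1)$ everywhere.

Start with the points of $\Lambda$ on these inner portions of the cylinders. While some manifold point $x$ is farther than $\epsilon'f(x)$ from every chosen point, add $x$. For each earlier point $p$,
$$\|x-p\|>\epsilon'f(x)\ge\epsilon'\big(f(p)-\|x-p\|\big),$$
so $\|x-p\|>\epsilon'f(p)/2$. The process ends with an $(\epsilon',\epsilon'/2)$-sampling, and it adds points only near the ends.

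Finally, rescale so that $\Lambda$ has density one. Choose the box and the interval to fill $(0,W)^d$ up to a constant margin. □

### 5.3 Lower bound

**Theorem 5.1** *Fix $1\le k<k'<d$ and $0<2\delta<\epsilon<1$, and let $(\log n)^{-2}\le\sigma\le1/2$. Let $P$ be promised to be an $n$-point $(\epsilon,\delta,\sigma)$-noisy-sampling of a connected manifold in $\mathbb R^d$ of dimension $k$ or $k'$. Every randomized algorithm that finds the dimension with probability at least $2/3$ makes $\Omega(\sigma^{k'+2}n/\log n)$ probes in the worst case.*

*Proof.* Recall that we may take $d=k'+1$. For a large constant $C_3$, put $s=\lceil C_3/\sigma\rceil$ and $m=s^{d+1}$. Then $q=\Theta(\sigma^{k'+2}/\log n)$.

Let $W$ be the largest multiple of $s$ with $W^d\le(1-\sigma/2)n$. In either dimension, Lemma 5.2 gives a set $Q$ with
$$|Q|=W^d+O(W^{d-1})=(1-\sigma/2)n+o(\sigma n)\ge(1-\sigma)n.$$
We modify $Q$ in four steps.

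*Shifting.* Partition the cube into blocks of side $s$. In each block, take a smooth function $0\le\varphi\le1$ that vanishes near the boundary and equals 1 outside a boundary layer of constant width. Apply the map $x\mapsto x+\varphi(x)\xi$, where $\xi$ is uniform in a fundamental cube of the period lattice and independent between blocks. With a wide enough layer, the displacement has first and second derivatives at most $\eta/2$, where $\eta$ comes from Lemma 3.1.

The points originating in one block form a random set of size at most $N_0=O(s^d)$. Away from a boundary layer, this set is a uniform shift of $\Lambda$, whose intensity is Lebesgue measure. So the intensities for the two dimensions differ by $\tau=O(s^{d-1})$.

*Masking.* For each block, independently add the outliers of Lemma 5.1. There are at most $n/s^d$ blocks. Hence the two laws of the thinned union differ by $O(n2^{-L})=o(1)$.

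The number of outliers has mean $O(n/s)$, which is at most $\sigma n/8$ for large $C_3$. Its variance is $O(m\sigma n)$. By Chebyshev's inequality, it exceeds $\sigma n/4$ with probability $o(1)$. In that exceptional case we omit these outliers.

*Padding.* Bring the size to $n$ by adding copies of a fixed point. Let $U$ be $n$ minus the size after masking, before any omission. Outside the exceptional case, we add $U\ge\sigma n/5$ copies. By Lemma 5.1(ii), the mean $\bar U\ge\sigma n/5$ is the same in both dimensions.

The total variation distance between $\mathrm{Bin}(t,q)$ and $\mathrm{Bin}(t+1,q)$ is $q$ times the largest point probability of the former, which is $O(\sqrt{q/t})$. So replacing the number of retained padding points by an independent $\mathrm{Bin}(\lfloor\bar U\rfloor,q)$ changes the law of the whole thinning by at most
$$o(1)+O\Big((1+\mathrm E|U-\bar U|)\sqrt{q/(\sigma n)}\Big)=o(1)+O(\sqrt{mq})=o(1).$$
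Thus the two thinned laws still differ by $o(1)$.

*Separating copies.* Move every point by an independent vector, uniform in a ball of small constant radius. The $n$ points become distinct almost surely. This step commutes with thinning, so it does not increase the distance between the thinned laws.

The total displacement of $Q$ extends to a map that satisfies Lemma 3.1. So the image of $Q$ is an $(\epsilon,\delta)$-sampling of a connected manifold, and there are at most $\sigma n$ other points. The theorem now follows from Lemma 2.1. □

## 6 Algorithmic results

A random subset of density $1/\log n$ contains many complete neighborhoods, but they are greatly outnumbered by incomplete ones. We let every apparent neighborhood vote. Each vote gets a random signed weight whose expectation is 1 if the neighborhood is complete and nearly 0 otherwise. In this section $d$ is arbitrary, and $\log$ is the natural logarithm.

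### 6.1 Votes and weights

Fix a bound $K$ on the dimension and a bound $c_0$ on $\epsilon/\delta$, and put $c=27c_0$. Let $\mathcal B(p,r)$ be the closed ball with center $p$ and radius $r$. Let $DN(p,c)=P\cap\mathcal B(p,cr_p)$, where $r_p$ is the nearest neighbor distance of $p$.

For a set $N$ consisting of $p$ and at least one other point, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sum_{z\in N}(z-p)(z-p)^t$, and put $\lambda_{d+1}=0$. The *vote* of $(p,N)$ is the least $j$ with
$$\lambda_{j+1}/\lambda_1<|N|^{-\lceil\log_2(2c_0(3c+1)^3)\rceil}.$$
Set
$$J=\lceil2(24cc_0+1)^K\rceil,\qquad\sigma_0=\frac1{48(48cc_0+1)^K}.$$
Call $p$ *good* if $|DN(p,2c)|\le J$ and $(p,DN(p,c))$ votes for the true dimension. We use the following result of Cheng, Wang and Wu.

**Lemma 6.1 ([3])** *There is $\epsilon_0>0$, depending on $c_0$ and $K$, with the following property. In any $(\epsilon,\delta,\sigma)$-noisy-sampling with $k\le K$, $1\le\epsilon/\delta\le c_0$, $\epsilon\le\epsilon_0$ and $\sigma\le\sigma_0$, at least $0.9n$ samples are good.*

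Specifically, their Lemma 5.6, with $2c$ and $l=2$, shows that fewer than $n/16$ of the sets $DN(p,2c)$ contain an outlier. For the other samples, the size bound is in the proof of their Lemma 5.7(iii), and the vote is given by their Lemma 5.7(iv). These arguments are local and do not use connectivity.

**Lemma 6.2** *Let $\ell\ge5$ be an integer, $\theta=16/\ell^2$ and $D=\ell(J+2)$. There is a polynomial $H(z)=\sum_{i=1}^Dh_iz^i$ with $H(1)=1$, $\sum_i|h_i|\le3^D$, and*
$$0\le H((1-\theta)^t)\le(8t)^{-(J+2)}\qquad\text{for all integers }t\ge1.$$

*Proof.* Let $\mathrm{Ch}_\ell$ be the Chebyshev polynomial of the first kind of degree $\ell$. Take $H=g^{J+2}$, where
$$g(z)=\frac{z\,(1-\mathrm{Ch}_\ell(z))}{\ell^2(1-z)}.$$
As $\mathrm{Ch}_\ell(1)=1$ and $\mathrm{Ch}_\ell'(1)=\ell^2$, the function $g$ is a polynomial with $g(1)=1$. For $z=(1-\theta)^t$, we have $z/(1-z)\le1/(\theta t)$, so $0\le g(z)\le1/(8t)$.

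By the Chebyshev recurrence, the absolute coefficients of $1-\mathrm{Ch}_\ell$ sum to at most $3^\ell$. Division by $1-z$ produces $\ell$ coefficients, each a partial sum of the original ones. So the absolute coefficients of $g$ also sum to at most $3^\ell$. □

A *candidate* is a pair $(p,N)$ with $p\in N\subseteq P$, $2\le|N|\le J$ and $N\subset\mathcal B(p,cr)$, where $r$ is the distance from $p$ to $N\setminus\{p\}$. Its *ball* is $\mathcal B(p,cr)$, and its *double ball* is $\mathcal B(p,2cr)$. Its *deficit* is the number of points of $P\setminus N$ in its ball.

**Lemma 6.3** *A candidate $(p,N)$ of deficit zero has $N=DN(p,c)$. For $t\ge1$, at most $(2t)^J$ candidates have center $p$ and deficit $t$.*

*Proof.* If the deficit is zero, then $r=r_p$, which gives the first claim. If the deficit is $t$ and $|N|=j+1$, the ball contains exactly $p$ and its $t+j$ nearest neighbors. So there are at most $\binom{t+j}j\le(t+1)^j$ choices for $N$. The sum over $j<J$ is at most $(t+1)^J\le(2t)^J$. □

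### 6.2 The algorithm

Take $\ell=\lfloor(\log_3n)/(4(J+2))\rfloor$ in Lemma 6.2, so that $\sum_i|h_i|\le n^{1/4}$.

> **SparseDim**$(K,c_0)$:
>
> 1. Probe independent thinnings of $P$: two sets $S_0,S_1$ at rate $1/\log n$, and sets $F_1,\dots,F_D$ at rate $\theta$.
> 2. List the candidates $(p,N)$ with $N\subseteq S_1$ whose double ball avoids $S_0$.
> 3. Give a listed candidate with ball $\mathcal B$ the weight
> $$(\log n)^{|N|}\sum_{i=1}^Dh_i\cdot\mathbf 1\big[(F_1\cup\dots\cup F_i)\cap\mathcal B\subseteq N\big].$$
> 4. For $1\le j\le K$, let $V_j$ be the total weight of the listed candidates that vote for $j$. Output a $j$ that maximizes $V_j$.

The set $S_0$ limits the overlap among the balls, which makes the variance bound independent of $d$.

**Theorem 6.1** *Let $P$ be an $n$-point $(\epsilon,\delta,\sigma)$-noisy-sampling of a possibly disconnected manifold in $\mathbb R^d$ of dimension $k\le K$. Assume that $1\le\epsilon/\delta\le c_0$, $\epsilon\le\epsilon_0$ and $0\le\sigma\le\sigma_0$. If $n$ is large enough in terms of $c_0$ and $K$, then* SparseDim *outputs $k$ with probability at least $2/3$ using $O(J^2n/\log n)$ probes. For fixed $c_0$, this is $2^{O(K)}n/\log n$.*

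*Proof.* The expected number of probes is $n(2/\log n+D\theta)=O(J^2n/\log n)$. Stopping at twice this number adds only $o(1)$ to the error.

Call a candidate *active* if its double ball avoids $S_0$, and let $t_0=\lceil2\log^2n\rceil$. Two events hold with probability $1-o(1)$.

- For every $p$, the set $S_0$ contains one of the $t_0$ samples nearest to $p$, with ties broken in a fixed way. This fails with probability at most $n(1-1/\log n)^{t_0}\le1/n$.
- At least $0.8n$ good samples $p$ have $(p,DN(p,c))$ active. Each fails with probability at most $J/\log n$, so this follows from Lemma 6.1 and Markov's inequality.

Fix such an $S_0$, and give weight zero to the active candidates that are not listed. An active candidate of deficit $t$ has expected weight
$$\sum_ih_i(1-\theta)^{it}=H((1-\theta)^t)\ge0.$$
By Lemmas 6.2 and 6.3, the candidates of positive deficit have total expected weight at most
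$$n\sum_{t\ge1}(2t)^J(8t)^{-(J+2)}<0.03n.$$
Therefore $\mathrm E\,V_k\ge0.8n$, while $\mathrm E\,V_j\le0.13n$ for $j\ne k$.

The weight of a candidate depends only on the random choices for the samples in its ball. So candidates with disjoint balls have independent weights. An active double ball contains fewer than $t_0$ samples, and each sample is the center of at most $t_0^J$ active candidates. If two balls meet, the center of the smaller lies in the double of the larger. Hence at most $2nt_0^{2J+1}$ ordered pairs of active candidates have intersecting balls.

Each weight is at most $n^{1/4}\log^Jn$ in absolute value. It follows that
$$\operatorname{Var}V_j\le2n^{3/2}t_0^{2J+1}\log^{2J}n=o(n^2).$$
By Chebyshev's inequality, $V_k$ is the largest total with probability $1-o(1)$. □

## 7 Conclusion

Fix $K\ge2$, $d\ge3$, $2<\epsilon/\delta\le c_0$ and $\epsilon\le\epsilon_0$. Theorems 4.1, 5.1 and 6.1 show that detecting a dimension of at most $K$ takes $\Theta(n/\log n)$ probes in two settings: noiseless samplings of possibly disconnected manifolds, and noisy samplings of connected manifolds with fixed $0<\sigma\le\sigma_0$. In both, a full scan of the input can be improved by a logarithmic factor in probes, and by no more.

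Our lower bounds do not cover inputs that are promised to be both connected and free of outliers. The decoys of Section 4 would then have to be joined to each other, and the samples on the joins would also have to be hidden. We leave this case open.
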